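# ROBUST HIGH-DIMENSIONAL CONFIDENCE INTERVALS FROM PARTITIONED DATA: OPTIMAL LENGTHS AND A CONDITIONAL COMPUTATIONAL BARRIER

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sample of size $n$ from an $s$-sparse linear model with $p$ covariates is divided into $K$ subsamples. Up to $q$ of them, at most a small fixed fraction, are replaced by arbitrary data independent of the rest. The design is Gaussian with an unknown well-conditioned covariance, the coefficient vector has bounded norm, and the noise needs no moments. Let $\rho=q/\sqrt{nK}$. For every split size from a power of $\log(np)$ up to $n$, and for $2\le s\le p^{1/2-\gamma}$, we show that the shortest honest confidence interval for a coefficient has length $n^{-1/2}+\rho+s/n$, up to logarithmic factors and truncation at one. In polynomial time we attain $(n^{-1/2}+\rho)(1+s/\sqrt n)$, up to logarithmic factors. Under the bipartite planted clique conjecture, and for polynomially related $K$, $n$ and $p$, this product cannot be improved by any power of $n$. When $s$ is below $\sqrt n$ by a logarithmic factor, our polynomial-time median bagging interval is optimal up to a constant. If also $q=o(\sqrt K)$ and the noise has four moments, a refined interval is asymptotically no longer than the full-sample de-biased interval on clean data. The precision matrix need not be sparse.

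**Key words and phrases:** Computational barrier, confidence intervals, contamination, de-biased estimator, divide and conquer, median bagging.

## 1. Introduction

Large data sets are usually assembled from many sources, and some sources are unreliable. Dividing the data and combining the pieces by a median is a natural defense. For a single mean, its cost is well understood. For a coefficient in a high-dimensional regression, the corrupted pieces also affect the estimates of many nuisance parameters.

Confidence intervals in sparse regression are commonly obtained by de-biasing (Javanmard and Montanari (2014); van de Geer et al. (2014); Zhang and Zhang (2014)). On clean data with an unknown design covariance, the optimal length is of order $n^{-1/2}+s\log p/n$ (Cai and Guo (2017)). Lee et al. (2017) and Battey et al. (2018) averaged de-biased estimators over $K$ subsamples. Zheng et al. (2021) separated the initial estimation from the relaxed projection, which raised the admissible split size to $K=o\{n/(s\log p)^2\}$. They reported empirical resistance to heavy tails and outliers, and asked for a theory of other bagging rules, such as the median.

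Replacing their mean by a median does not settle the question, because one corrupted subsample can ruin the common initial estimator. More importantly, we do not know of a result identifying how short a robust interval can be, or whether that length can be computed. We address both problems for Gaussian designs with an unknown well-conditioned covariance and a coefficient vector of bounded norm. We assume that at most $q$ subsamples, a small fraction of the total, are corrupted independently of the others, and that $K$ is at least a power of $\log(np)$. With $\rho=q/\sqrt{nK}$, the optimal lengths, up to logarithmic factors and truncation at one, are

$$
\underbrace{\frac1{\sqrt n}+\rho+\frac sn}_{\text{all procedures}}
\qquad\text{and}\qquad
\underbrace{\Big(\frac1{\sqrt n}+\rho\Big)\Big(1+\frac s{\sqrt n}\Big)}_{\text{polynomial time}}. \tag{1.1}
$$

The lower bounds require $2\le s\le p^{1/2-\gamma}$ for a fixed $\gamma>0$. The second lower bound holds up to an arbitrarily small power of $n$, for polynomially related $K,n,p$, and assumes the bipartite planted clique conjecture. When $K=n$, $\rho$ is simply the fraction of outliers.

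We make three contributions. First, we establish the first rate in (1.1). For $s$ below $\sqrt n$ by a logarithmic factor, it is attained up to a constant in polynomial time, and root-$n$ intervals exist exactly when $K\gtrsim q^2$. Large split sizes are thus necessary for robustness. Second, if also $q=o(\sqrt K)$ and the noise has four moments, robustness costs nothing in asymptotic length. Third, we identify a computational barrier that appears only when outliers and large sparsity occur together. For example, let $K=n$, $p=n^2$ and $s=q=n^{3/4}$. An honest interval of length $n^{-1/4+o(1)}$ exists, but under the conjecture no polynomial-time honest interval shrinks at a polynomial rate.

Section 2 describes the method and compares it with earlier work. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Supplementary Material that follows.

## 2. Robust Inference with Partitioned Data

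There are $K$ subsamples of size $m=n/K$. A *good* subsample consists of independent draws from

$$
y=\mathbf x^T\boldsymbol\beta+e,\qquad \mathbf x\sim N(\mathbf 0,\boldsymbol\Sigma),\qquad e\text{ independent of }\mathbf x . \tag{2.1}
$$

At most $q$ subsamples are *bad*, with arbitrary covariates and responses. The target is $\mathbf a^T\boldsymbol\beta$ for a given unit vector $\mathbf a$, such as a coordinate vector. Write

$$
\varepsilon=q/K,\qquad \rho=\varepsilon/\sqrt m,\qquad L=\log(np).
$$

Let $S_\lambda$ denote coordinatewise soft thresholding, and define

$$
D(h,\lambda)=\{\mathbf v_1+\mathbf v_2:\|\mathbf v_1\|_2\le h,\ \|\mathbf v_2\|_\infty\le\lambda\}
=\{\mathbf v:\|S_\lambda(\mathbf v)\|_2\le h\}.
$$

The method uses $s$, $q$ and the constant $\kappa$ of Condition 1 below. Unless otherwise stated, constants $c,C,C_0,C_1$ depend only on $\kappa$.

**1. The de-biasing identity.** For an initial estimator $\widehat{\boldsymbol\beta}$ and a projection direction $\mathbf u$, put $\boldsymbol\delta=\boldsymbol\beta-\widehat{\boldsymbol\beta}$ and $\mathbf r(\mathbf u)=\mathbf a-\boldsymbol\Sigma\mathbf u$. Then

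$$
\mathbf a^T\boldsymbol\beta=\mathbf a^T\widehat{\boldsymbol\beta}+\mathbf u^T\boldsymbol\Sigma\boldsymbol\delta+\mathbf r(\mathbf u)^T\boldsymbol\delta. \tag{2.2}
$$

The middle term is a single covariance, which medians estimate well. The last term is a product of two errors. Each factor may therefore carry a contamination error of order $\sqrt{\varepsilon/m}$, and this accuracy is within reach of semidefinite programming.

**2. The procedure.** Permute the subsamples at random. Set aside $O(L)$ folds of $N=\lfloor K/L^2\rfloor$ subsamples each. Every iteration in Steps 1 and 2 uses a new fold.

Each subsample in a fold reports a vector $\mathbf g_l$, and a *filter* combines these vectors. Let $\varepsilon'=2\varepsilon+CL/N$, and let $\mathcal W$ be the set of probability vectors with entries at most $1/\{(1-\varepsilon')N\}$. Starting from $\boldsymbol\nu=\mathbf 0$, the filter repeatedly finds $w\in\mathcal W$ such that

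$$
\mathbf M_w(\boldsymbol\nu)=\sum_l w_l(\mathbf g_l-\boldsymbol\nu)(\mathbf g_l-\boldsymbol\nu)^T\in\mathcal M(h',\lambda'),
$$

and replaces $\boldsymbol\nu$ by $\sum_lw_l\mathbf g_l$. It returns $\mathbf 0$ if no such $w$ is found. Section S1 gives the deterministic schedule of $O(L)$ radii $(h',\lambda')$. There are two versions.

- *Relaxed filter:* $\mathbf M\in\mathcal M(h,\lambda)$ if $\mathbf M\preceq h^2\mathbf I+\mathbf E$ for a symmetric $\mathbf E$ with $\max_{j,k}|E_{jk}|\le\lambda^2$. Finding $w$ is a semidefinite program. Set $\zeta=K^{-1/2}$.
- *Exact filter:* $\mathbf M\in\mathcal M(h,\lambda)$ if $\mathbf v^T\mathbf M\mathbf v\le h^2+\lambda^2\|\mathbf v\|_0$ for all unit $\mathbf v$. This is checked by searching over supports. Set $\zeta=K^{-1}$.

The tuning parameters are

$$
h=C_1\Big(\sqrt{\frac\varepsilon m}+\frac{L^2}{\sqrt n}\Big),\qquad
\lambda=L^{C_1}\Big(\frac1n+\frac{\varepsilon\zeta}m\Big)^{1/2},\qquad \Lambda=L\lambda. \tag{2.3}
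$$

Let $\Pi$ be the projection onto the Euclidean ball of radius $\kappa$.

*Step 1 (initial estimation).* At the current $\mathbf b$, each subsample reports its average of $\mathbf x\tanh(y-\mathbf x^T\mathbf b)$, and the filter returns $\widehat{\mathbf g}$. Update $\mathbf b\leftarrow\Pi H(\mathbf b+\widehat{\mathbf g}/\kappa)$, where $H$ keeps the $s'=\lceil Cs\rceil$ entries largest in absolute value. Starting from zero, $\lceil CL\rceil$ iterations give $\widehat{\boldsymbol\beta}$.

*Step 2 (relaxed projection).* At the current $\mathbf u$, each subsample reports its average of $\mathbf x\mathbf x^T\mathbf u$. Let $\widehat{\mathbf r}$ be $\mathbf a$ minus the filter output. Starting from zero, make $\lceil CL\rceil$ updates $\mathbf u\leftarrow\Pi S_{\Lambda/\kappa}(\mathbf u+\widehat{\mathbf r}/\kappa)$, and call the result $\mathbf u_0$. Continue with *rising* thresholds:

$$
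\mathbf u_{i+1}=\mathbf u_i+\kappa^{-1}S_{\Lambda+(2i+1)\lambda}(\widehat{\mathbf r}_i),\qquad 0\le i<T=\lceil\kappa^2\log(1/h)\rceil. \tag{2.4}
$$

Set $\mathbf u=\mathbf u_T$.

*Step 3 (median bagging).* If $\mathbf u=\mathbf 0$, return $\widehat\phi=\mathbf a^T\widehat{\boldsymbol\beta}$. Otherwise, for each unused observation form

$$
z=\mathbf x^T\mathbf u/\|\mathbf u\|_2,\qquad R=y-\mathbf x^T\widehat{\boldsymbol\beta}+\xi,
$$

where $\xi$ is a simulated standard normal variable. Let $m'$ be the largest odd integer not exceeding $m$. Take the median of $R/z$ over $m'$ observations of each subsample, and then the median across subsamples, to obtain $\widehat\theta$. Apply the same operation to $z^2/\operatorname{med}(\chi_1^2)$ to obtain $\widehat v$. The estimator is

$$
\widehat\phi=\mathbf a^T\widehat{\boldsymbol\beta}+\|\mathbf u\|_2\,\widehat v\,\widehat\theta. \tag{2.5}
$$

**3. Comparison with existing works.** Gao (2020) obtained the minimax estimation rate for contaminated sparse regression using regression depth, without a polynomial-time algorithm. For an unknown covariance and individual outliers, the strongest polynomial-time guarantees we know are those of Liu and Novikov (2024). Up to logarithmic factors, they obtain Euclidean error $\sqrt\varepsilon$ from $s^2/\varepsilon$ observations and, for Gaussian designs, $\varepsilon^{3/4}$ from $s^4/\varepsilon^3$ observations. Their statistical query lower bounds, like those of Diakonikolas, Kong and Stewart (2019), indicate that going below $\sqrt\varepsilon$ is expensive. Theorem 1 gives the optimal error $O(\varepsilon)$ in every coordinate from about $s^2+\varepsilon^{-2}$ observations. Their adversary may inspect the clean data, whereas ours may not.

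Voltarelli and Oliveira (2026) study de-biasing under weak tail assumptions. Luo and Gao (2024) and Diakonikolas et al. (2026) study confidence sets for a mean when the contamination level is unknown. The term $\varepsilon/\sqrt m$ is known from median aggregation (Yin et al. (2018); see also Minsker (2019)).

Several of our tools are borrowed. The relaxed filter follows Balakrishnan et al. (2017), with recentering as in Cheng, Diakonikolas and Ge (2019). Step 1 combines robust gradients (Prasad et al. (2020)) with hard thresholding (Jain, Tewari and Kar (2014)), as in Liu et al. (2020). Sparse surrogates for a dense row of $\boldsymbol\Sigma^{-1}$ appear in van de Geer (2019). Our reduction adapts the imbalanced mixtures and Bernoulli rotations of Brennan and Bresler (2020), whose robust lower bounds concern estimation of a whole vector.

Two ingredients are specific to our problem. Iteration (2.4) produces a relaxed projection from adversarially perturbed gradients, with no sparsity of $\boldsymbol\Sigma^{-1}$. The reduction converts a hidden nuisance signal into a shift of one prescribed coefficient, of a size that matches the remainder in (2.2).

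## 3. Theoretical Properties

**Condition 1.** *For a fixed $\kappa\ge4$, the eigenvalues of $\boldsymbol\Sigma$ lie in $[\kappa^{-1},\kappa]$, $\|\boldsymbol\beta\|_0\le s$ with $s\ge1$, $\|\boldsymbol\beta\|_2\le\kappa$, and $P(|e|\le\kappa)\ge\kappa^{-1}$.*

**Condition 2.** *At most $q\le\varepsilon_0K$ subsamples are bad. Given their indices and contents, the other subsamples are independent samples from (2.1). Moreover, $L^{C_0}\le K\le n$.*

Here $\varepsilon_0$ is sufficiently small and $C_0$ is sufficiently large, depending on $\kappa$. The noise may be asymmetric or Cauchy. All statements are for sufficiently large $n$, uniformly over the laws satisfying these conditions.

**Proposition 1.** *Under Conditions 1 and 2, with either filter and with probability at least $1-e^{-2L}$,*

$$
\|\boldsymbol\delta\|_0\le Cs,\qquad \|\boldsymbol\delta\|_2\le C(h+\sqrt s\,\lambda),\qquad \mathbf r(\mathbf u)\in D(Ch,CL\lambda),
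$$

$$
\|\mathbf u\|_2\le\kappa+1,\qquad \mathbf u^T\boldsymbol\Sigma\mathbf u\le\mathbf a^T\boldsymbol\Sigma^{-1}\mathbf a+C\{L^{-1}+h\log(1/h)\}.
$$

The two radii behave differently. The Euclidean radius $h$ is never multiplied by $s$ or $L$. The choice of filter affects only the coordinatewise radius $\lambda$.

**Theorem 1.** *Assume Conditions 1 and 2, and let $1\le t\le2L$. Each of the following bounds holds with probability at least $1-5e^{-t}$.*

**(A)** *(Polynomial time). With the relaxed filter,*

$$
|\widehat\phi-\mathbf a^T\boldsymbol\beta|\le C\Big(\sqrt{\frac tn}+\rho\Big)+L^C\Big(\frac sn+\frac{\rho s}{\sqrt n}\Big).
$$

**(B)** *(Unrestricted computation). With the exact filter,*

$$
|\widehat\phi-\mathbf a^T\boldsymbol\beta|\le C\Big(\sqrt{\frac tn}+\rho\Big)+L^C\frac sn .
$$

Taking $t=\log(5/\alpha)$ gives a $1-\alpha$ confidence interval, which may be intersected with $[-\kappa,\kappa]$. Taking $t=\log(5p/\alpha)$ gives simultaneous intervals for all coefficients. If $s\le\sqrt n/L^C$, the radius in (A) is $O(n^{-1/2}+\rho)$ for fixed $t$, with no logarithmic loss.

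Medians lose a constant factor in variance, which a refined step recovers when corruption is light. Let $\mathbf a$ be the $j$th coordinate vector, and put $\tau=\min\{L,(\sqrt K/(q+1))^{1/2}\}$. Run Step 3 on only $\lfloor K/\tau\rfloor$ subsamples. On each of the $N_2$ remaining subsamples, compute

$$
Q_l=m^{-1/2}\sum_i z_i(y_i-\mathbf x_i^T\widehat{\boldsymbol\beta}-\widehat\theta z_i).
$$

With $[\cdot]_\tau$ denoting clipping to $[-\tau,\tau]$, define

$$
\check\beta_j=\widehat\phi+\frac{\|\mathbf u\|_2}{N_2\sqrt m}\sum_l[Q_l]_\tau,\qquad
\widehat V_j=\frac{\|\mathbf u\|_2^2}{N_2}\sum_l[Q_l]_\tau^2 .
$$

**Theorem 2.** *Assume Conditions 1 and 2, $q=o(\sqrt K)$, $s\le\sqrt n/L^{C_0}$, $\sigma^2=Ee^2\ge\kappa^{-1}$ and $Ee^4\le\kappa$. With the relaxed filter,*

$$
\frac{\sqrt n(\check\beta_j-\beta_j)}{\widehat V_j^{1/2}}\xrightarrow{d}N(0,1),\qquad
\widehat V_j\le\sigma^2(\boldsymbol\Sigma^{-1})_{jj}+o_P(1).
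$$

The variance bound is that of the full-sample de-biased estimator on clean data. With $K=n$, it is attained in the presence of any $o(\sqrt n)$ outliers.

We turn to lower bounds. Call an interval for $\beta_1$ *honest* if its coverage is at least $0.9$ under every law satisfying Conditions 1 and 2 with Gaussian noise.

**Theorem 3.** *Let $2\le s\le p^{1/2-\gamma}$ for a fixed $\gamma>0$, with $p\to\infty$. For every honest interval there is an admissible law under which, with probability at least $1/2$, its length is at least*

$$
c_\gamma\min\Big\{1,\ \frac1{\sqrt n}+\rho+\frac{s\log p}n\Big\}.
$$

The proof uses the arguments of Cai and Guo (2017) and Chen, Gao and Ren (2018). Together with Theorem 1(B), it gives the first rate in (1.1). The additional term $\rho s/\sqrt n$ in Theorem 1(A) matters only when $s\ge\sqrt n$ and $q\ge\sqrt K$. For that range we use the bipartite planted clique conjecture; see Brennan and Bresler (2020).

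**Condition 3.** *Let $n_1,n_2\to\infty$ be polynomially related, and let $k_i\le n_i^{1/2-c}$ for some fixed $c>0$. Consider an $n_1\times n_2$ matrix of fair bits. Under the alternative, a uniformly chosen $k_1\times k_2$ submatrix is set to one. No randomized polynomial-time test has a sum of error probabilities at most $3/4$ for all large sizes.*

As usual, polynomial-time procedures read real inputs to polynomially many digits.

**Theorem 4.** *Assume Condition 3. Fix $\gamma,\omega>0$, and suppose that*

$$
K\ge n^\gamma,\qquad p\le n^{1/\gamma},\qquad \sqrt n\le s\le p^{1/2-\gamma},\qquad \sqrt K\le q\le\varepsilon_0K .
$$

*Consider clean data with $\boldsymbol\beta=\mathbf 0$, $\boldsymbol\Sigma=\mathbf I$ and standard normal noise. For infinitely many $n$, any given polynomial-time honest interval has length at least*

$$
n^{-\omega}\min\{1,\ \rho s/\sqrt n\}
$$

*with probability at least $1/2$.*

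The price is paid even when no subsample is corrupted. In the alternatives used in the proof, $\boldsymbol\Sigma$ equals the identity outside an $s\times s$ block. Assuming $s$-sparse rows of $\boldsymbol\Sigma^{-1}$ therefore does not remove the barrier. Knowing $\boldsymbol\Sigma$ does remove it, since $\mathbf u=\boldsymbol\Sigma^{-1}\mathbf a$ makes the last term of (2.2) vanish.

## 4. Discussion

Median bagging gives rate-optimal robust intervals, up to logarithmic factors, once the initial estimator and the relaxed projection are also protected. Statistically, the costs of contamination and sparsity add. Under Condition 3, they multiply for polynomial-time procedures.

We have not determined the logarithmic factors in the terms involving $s$. The method needs $O(L)$ rounds of exchange and an upper bound on $q$, and it is not designed for speed. Our proofs use independence between folds, so they do not cover an adversary who sees the good subsamples. That model and non-Gaussian designs are natural next cases.

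## Supplementary Material

We choose $C_1$ first, and then $\varepsilon_0$ and $C_0$. By the Chernoff bound for sampling without replacement, every fold contains at most $\varepsilon'N$ bad subsamples, except with probability $e^{-3L}$. In Sections S1–S4 we condition on a permutation with this property and on the bad subsamples. Each iterate is then independent of the good data in the next fold.

### S1. The filter

**Lemma 1.** *Fix $\mathbf b$ with $\|\mathbf b\|_2\le2\kappa$, and let $f=f(\mathbf x^T\mathbf b,e)$ satisfy $|f|\le1+|\mathbf x^T\mathbf b|$. Suppose that each good subsample reports its average $\mathbf g_l$ of $\mathbf xf$, and let $\boldsymbol\mu=E(\mathbf xf)$. With probability at least $1-e^{-3L}$, the filter output belongs to $\boldsymbol\mu+D(h,\lambda)$, with $h,\lambda$ as in (2.3).*

*Proof.* We begin with two facts, valid for arbitrary radii.

(F1) If $|\mathbf v^T\mathbf d|\le h'+\lambda'\|\mathbf v\|_0^{1/2}$ for all unit $\mathbf v$, then $\mathbf d\in D(2h',2\lambda')$. Indeed, suppose that $k$ entries of $\mathbf d$ exceed $2\lambda'$ in absolute value and have Euclidean norm $x$. Then $2\lambda'\sqrt k\le x\le h'+\lambda'\sqrt k$, so $x\le2h'$.

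(F2) If $\mathbf M\in\mathcal M(h',\lambda')$ and $\mathbf d\in D(h'',\lambda'')$, then $\mathbf M+\mathbf d\mathbf d^T\in\mathcal M(h'+2h'',\lambda'+2\lambda'')$. This follows from $(\mathbf d_1+\mathbf d_2)(\mathbf d_1+\mathbf d_2)^T\preceq2\mathbf d_1\mathbf d_1^T+2\mathbf d_2\mathbf d_2^T$.

The relaxed set is contained in the exact set, because $\|\mathbf v\|_1^2\le\|\mathbf v\|_0$ for unit $\mathbf v$.

*Concentration.* Put $\boldsymbol\xi_l=\sqrt m(\mathbf g_l-\boldsymbol\mu)$. Let $\boldsymbol\mu^\circ$ and $\mathbf M$ be the averages of $\mathbf g_l$ and $\boldsymbol\xi_l\boldsymbol\xi_l^T$ over the good subsamples of the fold. For unit $\mathbf v$, the variable $\mathbf v^T\boldsymbol\xi_l$ is a normalized sum of centered subexponential variables, so its subexponential norm is at most $C$. In particular, $\|E\mathbf M\|_{\rm op}\le C$. Truncating coordinates at $CL$ and applying Hoeffding's inequality gives, with probability at least $1-e^{-4L}$,

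$$
\|\boldsymbol\mu^\circ-\boldsymbol\mu\|_\infty\le L^C/\sqrt n,\qquad \max_{j,k}|M_{jk}-EM_{jk}|\le L^C/\sqrt K. \tag{S.1}
$$

For the exact filter we need a sharper bound. Write $\mathbf x=t\mathbf w+\mathbf x^\perp$, where $t$ is $\mathbf x^T\mathbf b$ standardized, $\|\mathbf w\|_2^2\le\kappa$, and $\mathbf x^\perp$ is independent of $(t,e)$. If $\mathbf b=\mathbf 0$, take $t=0$ and $\mathbf w=\mathbf 0$. Then $\boldsymbol\xi_l$ has the representation $\alpha_l\mathbf w+\gamma_l\mathbf z_l$, where

$$
\alpha_l=m^{-1/2}\sum_i\{t_if_i-E(tf)\},\qquad \gamma_l^2=m^{-1}\sum_if_i^2 .
$$

The $\mathbf z_l$ are independent centered Gaussian vectors, independent of $(\alpha_l,\gamma_l)_l$, with covariance at most $\kappa\mathbf I$. By the same truncation, with probability at least $1-e^{-4L}$, the averages of $\alpha_l^2$ and $\gamma_l^2$ are at most $C$, and $\max_l\gamma_l^2\le CL$.

Fix a set $J$ of $k$ coordinates. By Chevet's inequality and Gaussian concentration, the matrix with rows $\gamma_l\mathbf z_{l,J}^T$ has operator norm at most

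$$
\sqrt\kappa\{\|\gamma\|_2+\|\gamma\|_\infty(\sqrt k+x)\},
$$

except with probability $e^{-x^2/2}$. Take $x=C\sqrt{kL}$ and sum over all $J$. This gives $\mathbf v^T\mathbf M\mathbf v\le C+CL^2\|\mathbf v\|_0/N$ for every unit $\mathbf v$.

For either filter, therefore, the empirical covariance of the good reports belongs to $\mathcal M(h_*,\lambda_*)$, where $h_*^2=C/m$ and $\lambda_*^2=L^C\zeta/m$.

*Iteration.* Suppose that $\boldsymbol\nu-\boldsymbol\mu^\circ\in D(h_i,\lambda_i)$. This holds initially with $h_0=C$ and $\lambda_0=1$. The uniform weights $w^\circ$ on the good subsamples belong to $\mathcal W$. By (F2),

$$
\mathbf M_{w^\circ}(\boldsymbol\nu)\in\mathcal M(h_*+2h_i,\lambda_*+2\lambda_i).
$$

The filter uses twice these radii, so its problem is feasible with room for numerical error.

Any $w\in\mathcal W$ satisfies $\|w-w^\circ\|_1=2\sum_l\max(w_l,w_l^\circ)-2\le4\varepsilon'$. Since both weight vectors sum to one, the Cauchy–Schwarz inequality gives

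$$
\Big|\mathbf v^T\Big(\sum_lw_l\mathbf g_l-\boldsymbol\mu^\circ\Big)\Big|^2
\le4\varepsilon'\,\mathbf v^T\{\mathbf M_w(\boldsymbol\nu)+\mathbf M_{w^\circ}(\boldsymbol\nu)\}\mathbf v .
$$

By (F1), the new center satisfies the induction hypothesis with

$$
h_{i+1}=C\sqrt{\varepsilon'}(h_*+h_i),\qquad \lambda_{i+1}=C\sqrt{\varepsilon'}(\lambda_*+\lambda_i).
$$

These recursions define the schedule. We have $C\sqrt{\varepsilon'}\le1/2$ and $\varepsilon'\ge1/n$. After $O(L)$ iterations, the radii are thus at most constant multiples of $\sqrt{\varepsilon'}h_*$ and $\sqrt{\varepsilon'}\lambda_*$. The lemma follows from (S.1) and $\varepsilon'\le2\varepsilon+CL^3/K$. ∎

### S2. Proof of Proposition 1

There are $O(L)$ calls to the filter. We verify the hypotheses of Lemma 1 at each call, given that the earlier calls succeeded. A union bound then gives the stated probability.

*Initial estimation.* Every iterate satisfies $\|\boldsymbol\beta-\mathbf b\|_2\le2\kappa$. Gaussian integration by parts gives

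$$
E\{\mathbf x\tanh(y-\mathbf x^T\mathbf b)\}=c(\mathbf b)\boldsymbol\Sigma(\boldsymbol\beta-\mathbf b),\qquad c(\mathbf b)=E\operatorname{sech}^2(y-\mathbf x^T\mathbf b).
$$

By Condition 1, $c(\mathbf b)\in[c_0,1]$ for some $c_0>0$ depending on $\kappa$. Hence $\mathbf w=\mathbf b+\widehat{\mathbf g}/\kappa$ satisfies

$$
\mathbf w-\boldsymbol\beta\in\{\mathbf I-c(\mathbf b)\boldsymbol\Sigma/\kappa\}(\mathbf b-\boldsymbol\beta)+D(h,\lambda).
$$

Let $J$ be the union of the support of $\boldsymbol\beta$ and the coordinates kept by $H$. If $s'<p$, at least $s'-s$ kept coordinates lie outside that support. Every discarded entry is then at most $\|(\mathbf w-\boldsymbol\beta)_J\|_2/\sqrt{s'-s}$ in absolute value. If $s'\ge p$, nothing is discarded. In both cases,

$$
\|H\mathbf w-\boldsymbol\beta\|_2\le\Big(1+\sqrt{\frac s{s'-s}}\Big)\Big\{\Big(1-\frac{c_0}{\kappa^2}\Big)\|\mathbf b-\boldsymbol\beta\|_2+h+\sqrt{2s'}\lambda\Big\}.
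$$

This is a contraction when $s'/s$ is a large constant. The map $\Pi$ preserves sparsity and cannot increase the distance to $\boldsymbol\beta$. Since $h\ge n^{-1/2}$, $\lceil CL\rceil$ iterations give both bounds on $\boldsymbol\delta$.

*First stage of the projection.* Let $\mathbf u^*$ minimize $\frac12\mathbf u^T\boldsymbol\Sigma\mathbf u-\mathbf a^T\mathbf u+\Lambda\|\mathbf u\|_1$. Its optimality conditions give $\|\mathbf r(\mathbf u^*)\|_\infty\le\Lambda$ and $\mathbf u^{*T}\boldsymbol\Sigma\mathbf u^*\le\mathbf a^T\mathbf u^*$. The latter implies

$$
\|\mathbf u^*\|_2\le\kappa,\qquad \mathbf u^{*T}\boldsymbol\Sigma\mathbf u^*\le\mathbf a^T\boldsymbol\Sigma^{-1}\mathbf a. \tag{S.2}
$$

Moreover, $\mathbf u^*=S_{\Lambda/\kappa}(\mathbf w^*)$, where $\mathbf w^*=(\mathbf I-\boldsymbol\Sigma/\kappa)\mathbf u^*+\mathbf a/\kappa$ has norm at most $\kappa+1$.

Perturb $\mathbf w^*$ by at most $\lambda/\kappa$ in each coordinate. Its soft threshold can change only where $|w_j^*|>(\Lambda-\lambda)/\kappa$. There are at most $\kappa^2(\kappa+1)^2/(\Lambda-\lambda)^2$ such coordinates, so the change has norm at most $(\kappa+1)/(L-1)$. Soft thresholding and $\Pi$ are nonexpansive. One update therefore leaves a distance to $\mathbf u^*$ of at most

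$$
(1-\kappa^{-2})\|\mathbf u-\mathbf u^*\|_2+h+C/L .
$$

It follows that $\|\mathbf u_0-\mathbf u^*\|_2\le C(h+L^{-1})$. Consequently $\mathbf r(\mathbf u_0)\in D(\psi_0,\Lambda)$, with $\psi_0=C(h+L^{-1})$.

*Rising thresholds.* Suppose that $\mathbf r(\mathbf u_i)\in D(\psi_i,\Lambda+2i\lambda)$, and let $\mathbf d_i=S_{\Lambda+(2i+1)\lambda}(\widehat{\mathbf r}_i)$. Lemma 1 gives $\|\mathbf d_i\|_2\le\psi_i+h$. We have the identity

$$
\mathbf r(\mathbf u_{i+1})=(\mathbf I-\boldsymbol\Sigma/\kappa)\mathbf d_i+(\widehat{\mathbf r}_i-\mathbf d_i)+\{\mathbf r(\mathbf u_i)-\widehat{\mathbf r}_i\}.
$$

The first term has Euclidean norm at most $(1-\kappa^{-2})(\psi_i+h)$. The second has maximum norm at most $\Lambda+(2i+1)\lambda$. The third belongs to $D(h,\lambda)$. The induction thus continues with

$$
\psi_{i+1}=(1-\kappa^{-2})\psi_i+2h .
$$

At time $T$ we obtain $\psi_T\le Ch$ and $\Lambda+2T\lambda\le CL\lambda$. For every $i\le T$,

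$$
\|\mathbf u_i-\mathbf u^*\|_2\le\|\mathbf u_0-\mathbf u^*\|_2+\sum_{k<i}\frac{\psi_k+h}\kappa\le C\{L^{-1}+h\log(1/h)\}.
$$

This is at most one for small $\varepsilon_0$ and large $n$, so Lemma 1 applies at each step. The remaining claims follow from (S.2). ∎

### S3. Proof of Theorem 1

**Lemma 2.** *Suppose that $P(U\ge\theta+x)$ and $P(U\le\theta-x)$ are at most $1/2-c_1x$ for $0<x\le c_1$. Among $N_1$ reports, at most $q$ are arbitrary. The others are independent medians of $m'$ copies of $U$. If $\Delta=(q+\sqrt{N_1t})/N_1$ is below a small constant, the median of the reports is within $C\Delta/\sqrt m$ of $\theta$ with probability at least $1-2e^{-t}$. The constants depend only on $c_1$.*

*Proof.* The derivative of $P\{\operatorname{Bin}(m',\pi)>m'/2\}$ in $\pi$ is

$$
m'\binom{m'-1}{(m'-1)/2}\{\pi(1-\pi)\}^{(m'-1)/2}.
$$

It is at least $c\sqrt m$ when $|\pi-1/2|\le1/(4\sqrt m)$. For $x\le c/\sqrt m$, a good report is therefore at least $\theta+x$ with probability at most $1/2-c\sqrt m\,x$. By Hoeffding's inequality, except with probability $e^{-t}$, the number of reports that are at least $\theta+x$ is at most

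$$
N_1(1/2-c\sqrt m\,x)+\sqrt{N_1t}+q .
$$

This is below $N_1/2$ for $x=C\Delta/\sqrt m$. The lower tail is treated in the same way. ∎

Condition on Steps 1 and 2, and suppose that the conclusions of Proposition 1 hold. Then

$$
|\mathbf r(\mathbf u)^T\boldsymbol\delta|\le Ch\|\boldsymbol\delta\|_2+CL\lambda\|\boldsymbol\delta\|_1\le C(h+L\sqrt s\,\lambda)^2\le\frac{C\varepsilon}m+L^Cs\Big(\frac1n+\frac{\varepsilon\zeta}m\Big). \tag{S.3}
$$

Here $\varepsilon/m\le\rho$. The quantity $\varepsilon\zeta/m$ equals $\rho/\sqrt n$ for the relaxed filter and is at most $1/n$ for the exact filter. If $\mathbf u=\mathbf 0$, (2.2) completes the proof.

Otherwise, let $v=\operatorname{Var}(z)\in[\kappa^{-1},\kappa]$ and $\theta^*=\operatorname{Cov}(z,\mathbf x^T\boldsymbol\delta)/v$. Then $|\theta^*|\le C$ and $\mathbf u^T\boldsymbol\Sigma\boldsymbol\delta=\|\mathbf u\|_2v\theta^*$.

The variable $e'=R-\theta^*z$ is independent of $z$. It is the sum of $e$ and an independent centered Gaussian variable with variance in $[1,C]$. By Condition 1, its density is at least $c$ on $[-1,1]$. Since $z$ is symmetric, so is $R/z-\theta^*=e'/z$. For $0<x\le1$,

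$$
P(|e'/z|<x)\ge P(|e'|<x)P(|z|\ge1)\ge cx .
$$

Lemma 2 therefore applies to $R/z$. It also applies to $z^2/\operatorname{med}(\chi^2_1)$, whose median is $v$ and whose density is bounded below near $v$.

At least $K/2$ subsamples remain for Step 3. With probability at least $1-4e^{-t}$,

$$
|\widehat\theta-\theta^*|+|\widehat v-v|\le C(\rho+\sqrt{t/n}).
$$

Combine this with (2.2), (2.5) and (S.3). With the relaxed filter, the procedure solves $O(L^2)$ semidefinite programs of polynomial size, so it runs in polynomial time. ∎

### S4. Proof of Theorem 2

We have $\tau\to\infty$, $q\tau/\sqrt K\to0$ and $N_2/K\to1$. The remainder (S.3) is $o_P(n^{-1/2})$. Also, $h\to0$, $L\lambda\to0$, and $\|\boldsymbol\delta\|_2\le L^Cn^{-1/4}$ with probability tending to one. Proposition 1 gives $(\boldsymbol\Sigma\mathbf u)_j\to1$ in probability, so $\|\mathbf u\|_2$ is bounded away from zero.

By Lemma 2, both $\widehat\theta-\theta^*$ and $\widehat v-v$ are $O_P(\sqrt{\tau/n})$. Since $|\theta^*|\le C\|\boldsymbol\delta\|_2$, the product $(\widehat v-v)\widehat\theta$ is $o_P(n^{-1/2})$. Hence

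$$
\widehat\phi-\beta_j=\|\mathbf u\|_2v(\widehat\theta-\theta^*)+o_P(n^{-1/2}). \tag{S.4}
$$

Condition on Steps 1–3. Replace the bad subsamples in the last step by independent good ones. This changes $\check\beta_j$ by $O\{q\tau/(K\sqrt m)\}=o(n^{-1/2})$ and $\widehat V_j$ by $O(q\tau^2/K)=o(1)$.

For a good subsample, write $Q_l=Q_l^0+d\chi_l$, where

$$
d=\sqrt m(\theta^*-\widehat\theta)=O_P(\sqrt{\tau/K}),\qquad \chi_l=m^{-1}\sum_iz_i^2 .
$$

The residual $y-\mathbf x^T\widehat{\boldsymbol\beta}-\theta^*z$ is independent of $z$. Thus $Q_l^0$ is symmetric, with variance $v\sigma^2+o_P(1)$. Both $Q_l^0$ and $\chi_l$ have bounded fourth moments. For $|d|\le1$, symmetry and Markov's inequality give

$$
E[Q_l]_\tau=\int_0^dE\big(\chi_l1\{|Q_l^0+x\chi_l|<\tau\}\big)\,dx=d\{v+O(\tau^{-2})\}.
$$

The conditional mean of the correction therefore cancels the leading term of (S.4), up to $O_P(\tau^{-3/2}n^{-1/2})$.

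The clipped variables have bounded fourth moments and variance $v\sigma^2+o_P(1)$. Lyapunov's theorem gives asymptotic normality with variance $\sigma^2\|\mathbf u\|_2^2v=\sigma^2\mathbf u^T\boldsymbol\Sigma\mathbf u$. Chebyshev's inequality shows that $\widehat V_j$ estimates this variance consistently. The last bound of Proposition 1 completes the proof. ∎

### S5. Proof of Theorem 3

Suppose that an admissible law and a mixture of admissible laws have $\beta_1=0$ and $\beta_1=\theta$, respectively, and total variation distance at most $0.3$. Under the first law, an honest interval contains both values with probability at least $1/2$. It suffices to give such a pair for each of the three terms.

*The term $n^{-1/2}$.* Take $\boldsymbol\Sigma=\mathbf I$, standard normal noise and $\boldsymbol\beta=(\theta,0,\ldots,0)^T$. By Pinsker's inequality, $k$ observations are within distance $\sqrt k|\theta|/2$ of those at $\theta=0$. Take $k=n$ and $\theta=1/(2\sqrt n)$.

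*The term $\rho$.* Assume $q\ge1$, and take $\theta=\rho/50$. The two laws $F_0,F_1$ of one subsample have distance $d\le\varepsilon/100$. The probability measure $\max(F_0,F_1)/(1+d)$ is a contaminated version of each, with contamination probability $d/(1+d)$. In either representation, Markov's inequality bounds the probability of more than $q$ bad subsamples by $0.01$. Conditioning on at most $q$ gives admissible laws at distance at most $0.02$.

*The term $s\log p/n$.* Write $\mathbf x=(x_1,\mathbf w^T)^T$ and $k=s-1$. For a $k$-subset $J$ of the coordinates of $\mathbf w$, let $\mathbf b=\mathbf 1_J/\sqrt k$. For $0\le\eta\le1/2$, define $P_{\eta,J}$ by

$$
(x_1,y)\sim N(\mathbf 0,\mathbf I_2),\qquad t=\frac{x_1+y}{\sqrt2},\qquad \mathbf w\mid(x_1,y)\sim N(\eta t\mathbf b,\mathbf I). \tag{S.5}
$$

The joint covariance has eigenvalues in $[(1-\eta)^2,(1+\eta)^2]$. Completing the square in $y$ shows that (2.1) holds with Gaussian noise and

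$$
\beta_1=-\frac{\eta^2}{2+\eta^2},\qquad \boldsymbol\beta_{-1}=\frac{\sqrt2\,\eta}{2+\eta^2}\mathbf b,\qquad \operatorname{Var}(e)=\frac2{2+\eta^2}. \tag{S.6}
$$

Thus Condition 1 holds. Write $P_0$ for the standard Gaussian law obtained at $\eta=0$.

Draw $J$ uniformly, and condition on all the pairs $(x_1,y)$. Let $\mathbf t$ be the vector of the $n$ values of $t$, and let $J'$ be an independent copy of $J$. The second moment of the likelihood ratio is

$$
E\exp\Big(\frac{\eta^2\|\mathbf t\|_2^2|J\cap J'|}k\Big)\le\exp\Big\{\frac{k^2}{p-1}e^{\eta^2\|\mathbf t\|_2^2/k}\Big\}.
$$

Here we used Hoeffding's comparison of sampling with and without replacement. Take $\eta^2=\min\{1/4,\ \gamma k\log p/(2n)\}$. On the event $\|\mathbf t\|_2^2\le2n$, whose probability tends to one, the bound is at most $\exp(2p^{-\gamma})\to1$. The distance between the mixture and $P_0^{\otimes n}$ therefore tends to zero, while $|\beta_1|\ge\eta^2/3$. ∎

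### S6. Proof of Theorem 4

We may assume $\omega<1$. Apply Condition 3 with

$$
n_1=K,\qquad n_2=p-1,\qquad k_1=\lfloor K^{(1-\omega)/2}\rfloor,\qquad k_2=k=s-1 .
$$

Let $I$ and $J$ be the planted rows and columns. We transform the binary matrix into $K$ regression subsamples.

*Gaussian entries.* We use a standard transformation (Ma and Wu (2015); Brennan, Bresler and Huleihel (2018)). For $\mu=c/\sqrt L$, there is a polynomial-time random map that sends the bit $1$ to $N(\mu,1)$ and a fair bit to $N(0,1)$, each within total variation distance $(np)^{-2}$. Apply it to every entry. Up to distance $o(1)$, the result is $\mathbf G=\mathbf Z$ under the null and

$$
\mathbf G=\mu\mathbf 1_I\mathbf 1_J^T+\mathbf Z
$$

under the alternative, where $\mathbf Z$ has independent standard normal entries.

*Mixing the rows.* Let $\pi=\varepsilon/(100k_1)$. Generate a $K\times K$ matrix $\mathbf A$ with independent $\operatorname{Bernoulli}(\pi)-\pi$ entries. Since $q\ge\sqrt K$, we have $K\pi\ge K^{\omega/2}/100\ge L$. The matrix Bernstein inequality then gives $\|\mathbf A\|_{\rm op}^2\le CK\pi L$ with probability tending to one.

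For each subsample $l$, generate $m$ independent standard Gaussian pairs $(x_1,y)$. Let $\mathbf t_l\in\mathbb R^m$ collect their values of $t$. With probability tending to one, $\max_l\|\mathbf t_l\|_2^2\le CmL$. Define

$$
\mathbf B=-\vartheta\operatorname{diag}(\|\mathbf t_1\|_2,\ldots,\|\mathbf t_K\|_2)\,\mathbf A,
$$

where $\vartheta>0$ is deterministic and $\vartheta^2\le c/(n\pi L^2)$. Then $\|\mathbf B\|_{\rm op}\le1/2$ with probability tending to one. On this event, form

$$
\mathbf Y=\mathbf B\mathbf G+(\mathbf I-\mathbf B\mathbf B^T)^{1/2}\mathbf Z',
$$

with a fresh standard Gaussian matrix $\mathbf Z'$. Given $\mathbf A$ and the pairs $(x_1,y)$, the noise in $\mathbf Y$ again has independent standard normal entries. Off the event, return arbitrary data.

Let $\mathbf Y_l^T$ be row $l$ of $\mathbf Y$. Define the remaining covariates of subsample $l$ by

$$
\mathbf W_l=\frac{\mathbf t_l}{\|\mathbf t_l\|_2}\mathbf Y_l^T+\Big(\mathbf I-\frac{\mathbf t_l\mathbf t_l^T}{\|\mathbf t_l\|_2^2}\Big)\mathbf Z_l'',
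$$

where the $\mathbf Z_l''$ are fresh $m\times(p-1)$ standard Gaussian matrices.

*The resulting laws.* The following descriptions hold up to total variation distance $o(1)$. Under the null, the output has law $P_0^{\otimes n}$.

Under the alternative, $(\mathbf A\mathbf 1_I)_l=U_l-k_1\pi$, where the $U_l$ are independent $\operatorname{Bin}(k_1,\pi)$ variables. Hence

$$
\mathbf W_l=\vartheta\mu(k_1\pi-U_l)\,\mathbf t_l\mathbf 1_J^T+\text{independent standard Gaussian noise}.
$$

Given $J$ and $(U_l)$, the subsamples are independent. Those with $U_l=0$ are samples from $P_{\eta,J}$ in (S.5), with $\eta=\vartheta\mu k_1\pi\sqrt k$. Declare the others bad. Their expected number is at most $Kk_1\pi=q/100$, so Condition 2 holds with probability at least $0.99$.

The largest permitted $\vartheta$ gives

$$
\eta^2\ge\frac{c\,k_1^2\pi k}{nL^3}\ge\frac{c\,\varepsilon k_1s}{nL^3}\ge\frac{cK^{-\omega/2}}{L^3}\cdot\frac{\rho s}{\sqrt n}.
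$$

If necessary, decrease $\vartheta$ so that $\eta=1/2$. By (S.6), the first coefficient under the alternative is a known number $\theta$. For large $n$,

$$
|\theta|\ge\ell_n:=n^{-\omega}\min\{1,\rho s/\sqrt n\}.
$$

*The test.* Run the given polynomial-time honest interval on the generated data, and declare a planted submatrix if the interval contains $\theta$. By honesty, the error probability under the alternative is at most $0.11+o(1)$.

Under the null, an error requires that the interval miss zero or have length at least $\ell_n$. Suppose that the latter event had probability below $1/2$ under $P_0^{\otimes n}$ for all large $n$. The two error probabilities would then sum to at most $0.71+o(1)<3/4$, which contradicts Condition 3. ∎
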